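# The Eigenvalues of a Quadratic Dynamic Programming Problem as Functions of the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic reward $r(x_t,x_{t+1})$ with negative-definite Hessian, the optimal rule has the form $x_{t+1}=Sx_t+R$. We fix the reward and determine how the eigenvalues of $S$ can vary with the discount factor $\delta$. Up to zero eigenvalues, the possible spectra are exactly those given by the explicit formula known for a symmetric cross term, with its matrix $M$ replaced by a rational matrix function of $\delta$ subject to two simple conditions. Cross terms whose skew part has rank at most two produce all of them. The discount factors at which the steady state is not stable can form any finite union of relatively closed subintervals of $(0,1)$ bounded away from 1, and no other set. For almost all unions of $\nu$ intervals, the least number of state variables required is $2\sqrt\nu+O(1)$.

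**Key Words.** Dynamic programming, linear decision rules, discounting, turnpike stability, inverse eigenvalue problems.

## 1. Introduction

The eigenvalues of an optimal linear decision rule decide whether optimal sequences approach a steady state. Sutherland, Wolkowicz, and Zeidan (Ref. 1) found an explicit formula for the rule of a concave quadratic problem in which the matrix $B$ coupling consecutive states is symmetric. Their stability test implies that such a problem changes its stability at most once as the discount factor $\delta$ increases. We ask what remains of this picture without symmetry. Which functions of $\delta$ can be the eigenvalues of the optimal rule for one fixed reward? The answer is that their formula still describes every possibility, but that the matrix entering it becomes an almost arbitrary rational function of $\delta$.

It is classical that the characteristic roots occur in pairs $\lambda,1/(\delta\lambda)$ (Ref. 2), and that the steady state is stable for $\delta$ near 1 (Ref. 3). Symmetric problems are studied in Ref. 4. Inverse results such as those of Kalman (Ref. 5) and Boldrin and Montrucchio (Ref. 6) construct an objective for one given policy, rather than for a family indexed by $\delta$. A return to stability as $\delta$ falls is a recognized possibility in nonquadratic models, where the steady state and the Hessian there move with $\delta$; Mitra and Nishimura (Ref. 7) impose a condition to exclude it. For a fixed quadratic objective, the closest result we know is an example of de Brusse et al. (Ref. 8): a two-state regulator that is unstable for $\delta$ in approximately $[0.02,0.12]$ and stable on both sides. We know of no earlier characterization of the possible spectra or instability sets.

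Two ideas are borrowed. Allowing extra zero eigenvalues in an inverse eigenvalue problem follows Boyle and Handelman (Ref. 9). Using a Hermitian positivity theorem, here Quillen's (Refs. 10–11), to write a multiple of a polynomial as a determinant has a precedent in Ref. 12.

Section 2 states the results. Section 3 identifies the characteristic polynomials that occur in each dimension. Section 4 uses this to describe the eigenvalues. Section 5 counts the changes of stability and constructs problems in which they occur at prescribed discount factors.

## 2. Problem and Main Results

Given $x_0\in\mathbb R^n$ and $0<\delta<1$, the task is to maximize

$$\sum_{t=0}^\infty\delta^t r(x_t,x_{t+1}),\qquad r(x,y)=\tfrac12x'Ax+x'By+\tfrac12y'Cy+D'x+E'y. \tag{1}$$

A *problem of dimension $n$* is a real reward of this form for which

$$G=\begin{bmatrix}A&B\\B'&C\end{bmatrix} \tag{2}$$

is symmetric and negative definite. The reward does not depend on $\delta$, and $B$ need not be symmetric. As recalled in Lemma 3.1, the optimal sequence is generated by a rule

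$$x_{t+1}=S(\delta)x_t+R(\delta). \tag{3}$$

All optimal sequences converge to a common steady state if and only if the spectral radius satisfies $\rho(S(\delta))<1$. The *instability set* of the problem is

$$\mathcal U=\{\delta\in(0,1):\rho(S(\delta))\ge1\}.$$

Define the *kernel* $k$ of the problem, and its characteristic polynomial $\chi_\delta$, by

$$T(u,v)=-(uvA+uB+vB'+C),\qquad k(u,v)=\det T(u,v), \tag{4}$$

$$\chi_\delta(\lambda)=\lambda^nk(\delta\lambda,1/\lambda). \tag{5}$$

The kernel determines the eigenvalues of $S(\delta)$ for all $\delta$ at once. The first theorem says which kernels occur.

**Theorem 2.1.** A polynomial is the kernel of a problem of dimension $n$ if and only if it has the form

$$k(u,v)=\sum_{i,j=0}^nK_{ij}u^iv^j, \tag{6}$$

with $K$ real, symmetric, and positive definite. The problem can always be chosen so that $\operatorname{rank}(B-B')\le2$.

Two is the smallest possible rank of a nonzero skew matrix. Thus every problem has the same eigenvalues, at every discount factor, as a problem of the same dimension that is at most this far from symmetric.

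For $\delta>0$, put

$$s_\delta(\mu)=\frac{-2\mu}{1+(1-4\delta\mu^2)^{1/2}}, \tag{7}$$

using the principal square root. This is defined for every complex $\mu$ except the real numbers with $2\delta^{1/2}|\mu|\ge1$. For symmetric $B$, the formula of Ref. 1 says that $S=s_\delta(M)$, where $M=(\delta A+C)^{-1}B$.

**Definition 2.1.** A square matrix $M(\delta)$ of real rational functions is *admissible* if:

(i) it has no pole in $[0,\infty)$ and tends to zero as $\delta\to\infty$;

(ii) for each $\delta>0$, every real eigenvalue $\mu$ of $M(\delta)$ satisfies $2\delta^{1/2}|\mu|<1$.

**Theorem 2.2.** Count eigenvalues with multiplicity.

(i) For each problem of dimension $n$, there is an admissible $M$ of order $n$ such that, for all $\delta\in(0,1)$, the eigenvalues of $S(\delta)$ are the images under $s_\delta$ of those of $M(\delta)$.

(ii) For each admissible $M$ of order $m$, there is a problem of some dimension $n\ge m$, with $\operatorname{rank}(B-B')\le2$, such that, for all $\delta\in(0,1)$, the eigenvalues of $S(\delta)$ are the images under $s_\delta$ of those of $M(\delta)$, together with $n-m$ zeros.

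Every problem satisfies $\rho(S)<\delta^{-1/2}$. Up to approximation, this is the only restriction on the spectral radius.

**Corollary 2.1.** Let $\phi$ be continuous on a compact subinterval of $(0,1)$, with $0\le\phi(\delta)\le\delta^{-1/2}$. Then $\phi$ is a uniform limit of functions $\rho(S(\delta))$ belonging to problems, of unrestricted dimension, with $\operatorname{rank}(B-B')\le2$.

For symmetric $B$, the stability test $(1+\delta)\rho(M)<1$ of Ref. 1 says that both matrices $-(\delta A+C)\pm(1+\delta)B$ are positive definite. They are affine in $\delta$ and positive definite at $\delta=1$. Hence $\mathcal U$ is empty or an interval $(0,\beta]$. For the general case, consider the sets

$$(0,1)\cap\bigcup_{i=1}^\nu[\alpha_i,\beta_i],\qquad 0\le\alpha_1\le\beta_1<\alpha_2\le\beta_2<\cdots<\alpha_\nu\le\beta_\nu<1. \tag{8}$$

Single points are allowed as intervals, and $\nu=0$ gives the empty set.

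**Theorem 2.3.**

(i) The instability set of a problem of dimension $n$ has the form (8), and it has at most $n(2n+1)$ boundary points in $(0,1)$.

(ii) If $n\ge2\sqrt\nu+1$, every set (8) is the instability set of a problem of dimension $n$ with $\operatorname{rank}(B-B')\le2$.

(iii) If $n\le2\sqrt\nu-3/2$, the vectors $(\alpha_1,\beta_1,\ldots,\alpha_\nu,\beta_\nu)$ for which (8) is the instability set of a problem of dimension $n$ form a null set in $\mathbb R^{2\nu}$.

When $D=E=0$, completing the square in (1) gives a discounted regulator with $n$ inputs, positive-definite weights, and closed-loop matrix $S(\delta)$. The existence statements therefore also apply to the setting of Ref. 8.

## 3. Characteristic Kernels

The first lemma is standard. We include its short proof because it is also needed for $\delta\ge1$.

**Lemma 3.1.** The problem has a unique optimal sequence, given by (3), and $S(\delta)$ does not depend on $D,E$. Taking $D=E=0$ defines $S(\delta)$ for every $\delta>0$. The polynomial $\chi_\delta$ has no zero on the circle $|\lambda|=\delta^{-1/2}$. It has exactly $n$ zeros inside this circle, and they are the eigenvalues of $S(\delta)$.

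**Proof.** On the Hilbert space of sequences with $\sum\delta^t\|x_t\|^2<\infty$, the objective is continuous, quadratic, and strongly concave. Outside that space it equals $-\infty$. So there is a unique maximizer, which is affine in $x_0$ with linear part independent of $D,E$. Its tails are optimal, which gives (3).

When $D=E=0$, this reasoning holds for every $\delta>0$. In that case $\sum\delta^t\|S^tx_0\|^2<\infty$ for all $x_0$, so $\rho(S)<\delta^{-1/2}$. The optimal value is $\frac12x_0'Px_0$, with $P$ negative semidefinite. Put $W=-(C+\delta P)$, which is positive definite. The Bellman equation gives $B'=WS$ and $P=A+S'WS$, and hence

$$-(\delta A+C)=W+\delta S'WS.$$

It follows that $T(u,v)=(I-uS')W(I-vS)$ whenever $uv=\delta$. Therefore,

$$\chi_\delta(\lambda)=\det W\,\det(I-\delta\lambda S)\,\det(\lambda I-S).$$

The zeros of the last factor lie inside the circle, and those of the middle factor lie outside it. □

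By the argument principle, the eigenvalues of $S(\delta)$ vary continuously with $\delta>0$. Also, $\rho(S(1))<1$.

**Lemma 3.2.** The kernel of a problem of dimension $n$ has the form (6), with $K$ real, symmetric, and positive definite.

**Proof.** Let $Y(v)=[vI,\ I]'$, so that $T(u,v)=Y(u)'(-G)Y(v)$. The Cauchy–Binet formula gives

$$k(u,v)=y(u)'\,\mathcal C\,y(v),$$

where $y(v)$ lists the minors of order $n$ of $Y(v)$, and $\mathcal C$ is the $n$th compound matrix of $-G$. The matrix $\mathcal C$ is symmetric. Its eigenvalues are products of eigenvalues of $-G$, so it is positive definite.

Each entry of $y(v)$ is zero or $\pm v^j$, and every exponent $j=0,\ldots,n$ occurs. Hence $y(v)=\Omega\,(1,v,\ldots,v^n)'$, with $\Omega$ of full column rank, and $K=\Omega'\mathcal C\,\Omega$. □

For the converse, we penalize departures from a linear law of motion in the first $n-1$ coordinates. Let $J$ be the $n\times n$ matrix with ones on the two diagonals adjacent to the main diagonal and zeros elsewhere. Let $e_n$ be the last unit vector, and let $\Pi=I-e_ne_n'$. For $\epsilon>0$ and a real symmetric matrix $H$ of order $n+1$, define

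$$-2r(x,y)=\epsilon^{-1}\|\Pi(y-Jx)\|^2+z'Hz,\qquad z=(x_1,\ldots,x_n,y_n)', \tag{9}$$

where the subscripts now denote coordinates.

**Lemma 3.3.** If $H$ is positive definite, then (9) is a problem with $\operatorname{rank}(B-B')\le2$. The coefficient matrix $\Phi(\epsilon,H)$ of $\epsilon^{n-1}k(u,v)$ is symmetric and is a polynomial in $\epsilon$ and $H$. Moreover, $\Phi(0,H)=\Theta'H\Theta$ for a fixed invertible real matrix $\Theta$.

**Proof.** If $z=0$ and $\Pi(y-Jx)=0$, then $x=y=0$. So $G$ is negative definite when $H$ is positive definite. The matrix $B$ agrees with the symmetric matrix $\epsilon^{-1}J$ outside its last column, which gives the rank bound.

Let $V(v)=[vI,\ e_n]'$. Then $T=\epsilon^{-1}T_0+T_1$, where

$$T_0=(I-uJ)\Pi(I-vJ),\qquad T_1=V(u)'HV(v).$$

Since $\det T_0=0$, the expression $\epsilon^{n-1}k=\epsilon^{-1}\det(T_0+\epsilon T_1)$ is a polynomial in $\epsilon$ and $H$. It is symmetric in $u,v$, because $T(v,u)=T(u,v)'$. At $\epsilon=0$ it equals $\operatorname{tr}(\operatorname{adj}(T_0)T_1)$.

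Now $\operatorname{adj}\Pi=e_ne_n'$. Hence $\operatorname{adj}T_0=c(v)c(u)'$, where $c(v)=\operatorname{adj}(I-vJ)e_n$, and the value at $\epsilon=0$ is

$$\big(V(u)c(u)\big)'H\big(V(v)c(v)\big).$$

Let $\Delta_i(v)$ be the leading principal minor of order $i$ of $I-vJ$, with $\Delta_0=1$. It has degree at most $i$, and $\Delta_i(0)=1$. Cofactor expansion gives $c_i(v)=v^{n-i}\Delta_{i-1}(v)$. The entries of $V(v)c(v)$ are therefore

$$v^n\Delta_0,\quad v^{n-1}\Delta_1,\quad\ldots,\quad v\Delta_{n-1},\quad\Delta_{n-1}.$$

They have degree at most $n$ and vanish at zero to the orders $n,n-1,\ldots,0$. Thus they form a basis of the polynomials of degree at most $n$. So $V(v)c(v)=\Theta\,(1,v,\ldots,v^n)'$, with $\Theta$ invertible. □

**Proof of Theorem 2.1.** Necessity is Lemma 3.2. Conversely, let $K$ be positive definite. The map $H\mapsto\Phi(0,H)$ is a linear automorphism of the space of symmetric matrices, and $H_0=(\Theta')^{-1}K\Theta^{-1}$ is positive definite. By the implicit function theorem, the equation $\Phi(\epsilon,H)=K$ has a solution $H$ close to $H_0$ for each small $\epsilon>0$. This solution is positive definite. Multiplying the reward (9) by $\epsilon^{(n-1)/n}$ gives the required problem. □

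## 4. Eigenvalues of the Optimal Rule

We first connect the kernel with the function $s_\delta$.

**Lemma 4.1.** Suppose that a problem of dimension $n$ has kernel

$$k(u,v)=g(uv)\det\big(I+(u+v)M(uv)\big),$$

where $g>0$ on $(0,\infty)$ and $M$ is admissible of order $m\le n$. Then the eigenvalues of $S(\delta)$ are the images under $s_\delta$ of those of $M(\delta)$, together with $n-m$ zeros.

**Proof.** If $\mu_1,\ldots,\mu_m$ are the eigenvalues of $M(\delta)$, then

$$\chi_\delta(\lambda)=g(\delta)\lambda^{n-m}\prod_{j=1}^m(\delta\mu_j\lambda^2+\lambda+\mu_j).$$

The number $s=s_\delta(\mu_j)$ is a zero of the $j$th factor. Put $\sigma=(1-4\delta\mu_j^2)^{1/2}$. Then $\operatorname{Re}\sigma>0$ and $\delta s^2=(1-\sigma)/(1+\sigma)$, so $|s|<\delta^{-1/2}$. This accounts for $n$ zeros inside the circle of Lemma 3.1. □

The next result is the two-variable case of Quillen's theorem (Ref. 10; see also Ref. 11), written in inhomogeneous form.

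**Lemma 4.2.** Let $h(z)=\sum_{i,j=0}^dh_{ij}\bar z^iz^j$, with $(h_{ij})$ Hermitian. Suppose that $h(z)\ge\eta(1+|z|^2)^d$ on $\mathbb C$, for some $\eta>0$. Then the coefficient matrix of $(1+|z|^2)^\ell h(z)$, of order $d+\ell+1$, is positive definite for all large $\ell$.

Quillen's theorem is often stated with a positive-semidefinite conclusion. To obtain the form above, apply it to $h-\frac12\eta(1+|z|^2)^d$, and note that $(1+|z|^2)^{d+\ell}$ has a positive diagonal coefficient matrix.

In the present setting the multiplier is $(1+uv)^\ell=(1+\delta)^\ell$. It does not involve $\lambda$, so it leaves the nonzero eigenvalues unchanged.

**Proof of Theorem 2.2.** (i) The kernel is symmetric and has degree at most $n$ in each variable. So $k(u,v)=p(uv,u+v)$, where

$$p(\delta,w)=\sum_{j=0}^np_j(\delta)w^j,\qquad\deg p_j\le n-j.$$

The coefficient of $\delta^n$ in $p_0$ is $K_{nn}>0$. If $w$ is real and $w^2\le4\delta$, choose $z$ with $|z|^2=\delta$ and $z+\bar z=w$. Then

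$$p(\delta,w)=k(\bar z,z)>0. \tag{10}$$

In particular, $p_0>0$ on $[0,\infty)$. The rational functions $b_j=(1+\delta)^jp_j/p_0$ are therefore bounded on $[0,\infty)$.

Take a companion matrix $\hat M(\delta)$ with $\det(I+w\hat M)=1+\sum_{j\ge1}b_jw^j$, and put $M=\hat M/(1+\delta)$. Then $M$ satisfies Definition 2.1(i), and

$$p(\delta,w)=p_0(\delta)\det(I+wM(\delta)).$$

A real eigenvalue $\mu$ with $2\delta^{1/2}|\mu|\ge1$ would contradict (10) at $w=-1/\mu$. So $M$ is admissible, and Lemma 4.1 applies.

(ii) Write $M=Q/q$, where $q$ is a monic polynomial of degree $e\ge1$ that is positive on $[0,\infty)$, and the entries of $Q$ are polynomials of degree less than $e$. Put $d=me$ and

$$k_0(u,v)=\det\big(q(uv)I+(u+v)Q(uv)\big).$$

This polynomial is real and symmetric. It has degree at most $d$ in each variable, and its coefficient of $u^dv^d$ is 1.

Since $|z+\bar z|\le2|z|$, admissibility shows that the real function $k_0(\bar z,z)$ has no zero on $\mathbb C$. It is positive at $z=0$, and hence everywhere. Its ratio to $(1+|z|^2)^d$ tends to 1 at infinity, and so is bounded away from zero.

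By Lemma 4.2, for large $\ell$, the polynomial $(1+uv)^\ell k_0(u,v)$ has a positive-definite coefficient matrix of order $n+1$, where $n=d+\ell\ge m$. By Theorem 2.1, it is the kernel of a problem with $\operatorname{rank}(B-B')\le2$. Now apply Lemma 4.1 with $g=(1+\delta)^\ell q^m$. □

**Proof of Corollary 2.1.** We may assume that $\phi(\delta)<\delta^{-1/2}$, since $\phi$ can first be multiplied by a constant slightly below 1. Put $\mu_0=-\phi/(1+\delta\phi^2)$, so that $s_\delta(\mu_0)=\phi$. Extend $\mu_0$ continuously to $[0,\infty)$, with compact support and with $2\delta^{1/2}|\mu_0|\le c<1$.

Given $0<\eta<1-c$, the Weierstrass theorem provides a polynomial $g$ such that

$$\big|g(1/(1+\delta))-(1+\delta)\mu_0(\delta)\big|<\eta,\qquad\delta\ge0.$$

Let $\mu(\delta)=g(1/(1+\delta))/(1+\delta)$. Since $2\delta^{1/2}\le1+\delta$, we have $2\delta^{1/2}|\mu|<c+\eta<1$, so $\mu$ is admissible of order one. Theorem 2.2(ii) gives a problem with $\rho(S(\delta))=|s_\delta(\mu(\delta))|$. This converges uniformly to $\phi$ on the given interval as $\eta\to0$. □

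**Example 4.1.** Let

$$A=-\begin{bmatrix}91&3\\3&1\end{bmatrix},\qquad B=-\begin{bmatrix}0&9\\0&0\end{bmatrix},\qquad C=-I.$$

Then $G$ is negative definite, and $k=1+11uv+82u^2v^2-27uv(u+v)$. The eigenvalues of $S$ are $0$ and $s_\delta(\mu)$, where $\mu=-27\delta/(1+11\delta+82\delta^2)$. For real $\mu$ and $\delta<1$, the inequality $|s_\delta(\mu)|\ge1$ is equivalent to $(1+\delta)|\mu|\ge1$. Here this reads $(1-5\delta)(1-11\delta)\le0$, so $\mathcal U=[1/11,1/5]$.

## 5. Stability of the Steady State

We begin with the upper bound on the number of changes of stability.

**Lemma 5.1.** For a problem of dimension $n$, at most $n(2n+1)$ values of $\delta\in(0,1)$ give $\chi_\delta$ a zero of modulus one.

**Proof.** Let $\chi_{\delta_0}(\lambda_0)=0$, with $0<\delta_0<1$ and $|\lambda_0|=1$. Since $\chi_{\delta_0}$ is real, the pair $(\delta_0,\lambda_0)$ solves

$$\chi_\delta(\lambda)=\chi_\delta(1/\lambda)=0. \tag{11}$$

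We claim that it is an isolated complex solution. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $S(\delta)$, and put

$$h(\delta)=\prod_{i,j=1}^n(1-\lambda_i\lambda_j).$$

For complex $\delta$ near any $\delta_1>0$, the polynomial $\chi_\delta$ has exactly $n$ zeros in the disk $|\lambda|<\delta_1^{-1/2}$. Their power sums are given by contour integrals and are holomorphic in $\delta$. These zeros thus define a holomorphic extension of $h$ near $\delta_1$. So $h$ is analytic on $(0,\infty)$, and $h(1)\ne0$ because $\rho(S(1))<1$. Consequently, the zeros of its extension near $\delta_0$ are isolated.

If $(\delta,\lambda)$ solves (11) and is close to $(\delta_0,\lambda_0)$, then both $\lambda$ and $1/\lambda$ lie in the disk $|\lambda|<\delta_0^{-1/2}$. Hence $h(\delta)=0$, which forces $\delta=\delta_0$ and then $\lambda=\lambda_0$. This proves the claim.

In the coordinates $u=\delta\lambda$, $v=1/\lambda$, system (11) becomes

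$$k(u,v)=0,\qquad v^nk(uv^2,1/v)=0.$$

These polynomials have bidegrees at most $(n,n)$ and $(n,3n)$. Removing a common factor does not remove any isolated solution. Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ therefore allows at most $3n^2+n^2=4n^2$ isolated solutions.

Let $N_1$ count the values of $\delta$ for which $1$ or $-1$ is a zero, and let $N_2$ count the remaining values in the statement. Each remaining value gives two conjugate solutions, so $N_1+2N_2\le4n^2$. The polynomials $\delta\mapsto\chi_\delta(\pm1)$ have degree at most $n$ and are nonzero at $\delta=1$, so $N_1\le2n$. Adding these inequalities gives $N_1+N_2\le2n^2+n$. □

Lemma 4.2 gives no control of the dimension, so Theorem 2.3(ii) needs a different construction. We place all $n$ eigenvalues close to the unit circle and steer each conjugate pair across it separately. Let

$$\mathcal N=\{1-n,3-n,\ldots,n-3,n-1\},\qquad\omega_j=\exp\big(\mathrm i\pi j/(2n)\big),$$

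$$a(v)=\prod_{j\in\mathcal N}(1-\omega_jv),\qquad a_j(v)=\frac{a(v)}{1-\omega_jv}.$$

The indices $j,l$ now range over $\mathcal N$. The polynomial $a$ is real, and the coefficients of $a_{-j}$ are the conjugates of those of $a_j$.

Let $\mathcal L$ be the set of positive-definite Hermitian matrices $L=(L_{lj})$ with $L_{-l,-j}=\overline{L_{lj}}$. For $L\in\mathcal L$ and $\epsilon>0$, put

$$k(u,v)=a(u)a(v)+\epsilon\sum_{l,j}L_{lj}\,a_{-l}(u)a_j(v). \tag{12}$$

This polynomial is real. Since $a$ and the $a_j$ form a basis of the polynomials of degree at most $n$, its coefficient matrix is positive definite. By Theorem 2.1, it is the kernel of a problem of dimension $n$ with $\operatorname{rank}(B-B')\le2$.

The next two lemmas describe this problem for $\delta$ away from 1 and near 1, respectively.

**Lemma 5.2.** Let $0<\delta^*<1$, and let $L$ range over a compact subset of $\mathcal L$. For small $\epsilon$, there are functions $\lambda_j(\delta,\epsilon,L)$, real analytic for $0\le\delta\le\delta^*$, which are the eigenvalues of $S(\delta)$ when $0<\delta\le\delta^*$. They satisfy $\lambda_{-j}=\overline{\lambda_j}$. As $\epsilon\to0$,

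$$-\epsilon^{-1}\log|\lambda_j|\longrightarrow f_j(\delta):=\operatorname{Re}\sum_l\frac{L_{lj}}{1-\delta\bar\omega_l\omega_j}. \tag{13}$$

The convergence is uniform in $\delta\in[0,\delta^*]$ and $L$, and the same holds for each derivative in $\delta$.

**Proof.** At $\epsilon=0$, we have $\chi_\delta(\lambda)=a(\delta\lambda)\prod_j(\lambda-\omega_j)$. For $0\le\delta\le\delta^*$, each $\omega_j$ is a simple zero. By the implicit function theorem and compactness, it continues to a zero $\lambda_j$ that is analytic in $(\delta,\epsilon,L)$, and $\lambda_{-j}=\overline{\lambda_j}$. For small $\epsilon$, these $n$ zeros are distinct and have modulus less than $(\delta^*)^{-1/2}$. By Lemma 3.1, they are the eigenvalues.

Put $u=\delta\lambda$ and $v=1/\lambda$ in (12), and divide by $a(u)a_j(v)$. The first term becomes $1-\omega_j/\lambda$. Every $a_l$ with $l\ne j$ vanishes at $1/\omega_j$. Differentiating at $\epsilon=0$ therefore gives

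$$\omega_j^{-1}\frac{\partial\lambda_j}{\partial\epsilon}=-\sum_l\frac{L_{lj}}{1-\delta\bar\omega_l\omega_j}.$$

The function $\log|\lambda_j|$ is real analytic and vanishes at $\epsilon=0$. So its quotient by $\epsilon$ is also real analytic, and (13) follows. □

**Lemma 5.3.** For each compact subset of $\mathcal L$, there are $\delta^*<1$ and $\epsilon_0>0$ such that $\rho(S(\delta))<1$ whenever $L$ lies in that subset, $0<\epsilon<\epsilon_0$, and $\delta^*\le\delta<1$.

**Proof.** Otherwise there are sequences $\epsilon\to0$, $\delta\uparrow1$, and $L\to L^0\in\mathcal L$, with zeros $\lambda$ of $\chi_\delta$ satisfying $1\le|\lambda|<\delta^{-1/2}$. Along a subsequence, $\lambda$ tends to a zero of $a(\lambda)a(1/\lambda)$, that is, to some $\omega_j$.

Put $\zeta=\lambda/\omega_j$, $u=\delta\lambda$, and $v=1/\lambda$. Divide the equation $k(u,v)=0$ by $a_{-j}(u)a_j(v)$, which has a nonzero limit. Every product $a_{-l}(u)a_{l'}(v)$ with $(l,l')\ne(j,j)$ tends to zero, so

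$$(1-\delta\zeta)(1-1/\zeta)=-\epsilon\big(L^0_{jj}+o(1)\big).$$

The right side eventually has negative real part. But the real part of the left side is at least

$$1+\delta-\delta|\zeta|-1/|\zeta|=(1-\delta|\zeta|)(1-1/|\zeta|)\ge0,$$

a contradiction. □

It remains to prescribe the functions $f_j$. For $j\ge0$, define

$$d_j(\delta)=(1-\delta)\prod_{|l|<j}|1-\delta\bar\omega_l\omega_j|^2,\qquad m_j=\max\{j-1,0\}.$$

The product has $m_j$ factors. Thus $d_j$ is a real polynomial of degree $2m_j+1$, and it is positive on $[0,1)$. Also,

$$\sum_{j\ge0}m_j=\lfloor(n-1)^2/4\rfloor. \tag{14}$$

**Lemma 5.4.** Consider a compact set of families $g=(g_j)_{j\ge0}$ of real polynomials with $\deg g_j\le2m_j$ and $g_j(1)>0$. For all small $\tau>0$, there is a continuous map $g\mapsto L\in\mathcal L$ such that

$$\tau^{-j}d_jf_j=g_j+O(\tau^2),\qquad j\ge0.$$

The estimate is uniform in $g$ and in $\delta\in[0,1)$, and the same holds for each derivative in $\delta$.

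**Proof.** For fixed $j$, the numbers $\bar\omega_l\omega_j$ with $|l|<j$ are distinct and lie in the open upper half-plane. Hence $d_j$ has simple zeros. For real $\delta$, partial fractions give

$$\frac{g_j(\delta)}{d_j(\delta)}=\frac{c_{jj}}{1-\delta}+\operatorname{Re}\sum_{|l|<j}\frac{c_{lj}}{1-\delta\bar\omega_l\omega_j}. \tag{15}$$

The coefficients depend linearly on $g_j$, and $c_{jj}>0$ because $g_j(1)>0$.

For $j\ge0$, put $L_{lj}=\tau^jc_{lj}$ when $|l|<j$ or $l=j$. Put $L_{-j,j}=0$ when $j>0$. Complete the matrix by the rules

$$L_{jl}=\overline{L_{lj}}=L_{-l,-j}.$$

Then $L_{lj}=O(\tau^{\max(|l|,|j|)})$. Distinct values of $|j|$ differ by at least 2. Consequently, the matrix with entries $\tau^{-(|l|+|j|)/2}L_{lj}$ is a positive diagonal matrix, independent of $\tau$, plus $O(\tau)$. By compactness, $L\in\mathcal L$ for all small $\tau$, uniformly in $g$.

By (15), the terms of $f_j$ with $|l|\le j$ add up to $\tau^jg_j/d_j$. The other terms have coefficients $O(\tau^{j+2})$ and no pole in $[0,1]$. □

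The two approximation errors can now be absorbed by a fixed-point argument, which puts the endpoints exactly in place.

**Proof of Theorem 2.3.** (i) The function $\rho(S(\delta))$ is continuous on $(0,1]$ and is less than 1 at $\delta=1$. Hence $\mathcal U$ is relatively closed and bounded away from 1. At each boundary point in $(0,1)$ we have $\rho(S(\delta))=1$. Lemma 5.1 now gives both assertions.

(ii) The hypothesis implies $\nu\le\lfloor(n-1)^2/4\rfloor$. By (14), we can distribute the intervals of (8) among the indices $j\ge0$, giving at most $m_j$ of them to index $j$. Let

$$\pi_j(\delta)=\prod(\delta-\alpha_i)(\delta-\beta_i),\qquad N_j=\deg\pi_j,$$

where the product runs over the intervals given to $j$. An empty product is 1. Then $\pi_j(1)>0$, and $\pi_j\le0$ precisely on those intervals.

Let $\xi=(\xi_j)$ denote a family of real polynomials with $\deg\xi_j<N_j$, where $\xi_j=0$ if $N_j=0$. Fix a closed ball $\mathcal B$ of such families, centered at zero, on which $(\pi_j+\xi_j)(1)>0$ for all $j$.

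For a smooth function $\varphi$, let $\mathcal H_j\varphi$ be its Hermite interpolant of degree less than $N_j$ at the zeros of $\pi_j$, counted with multiplicity. It depends only on the values of $\varphi$ and $\varphi'$ at these zeros. So there is $\eta\in(0,1)$ such that $(-\mathcal H_j\varphi_j)_j\in\mathcal B$ whenever all these values, for all the $\varphi_j$, are at most $\eta$ in absolute value.

Choose the remaining parameters in the following order.

(a) Apply Lemma 5.4 to $g_j=\pi_j+\xi_j$, $\xi\in\mathcal B$. Fix $\tau$ so that the error there, and its first $2\nu$ derivatives, are at most $\eta/2$. The resulting matrices $L(\xi)$ form a compact subset of $\mathcal L$.

(b) Take $\delta^*$ and $\epsilon_0$ from Lemma 5.3, increasing $\delta^*<1$ if necessary so that it exceeds every $\beta_i$.

(c) Use Lemma 5.2 to fix $\epsilon<\epsilon_0$ so small that, for all $\xi\in\mathcal B$ and $j\ge0$,

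$$F_j:=-\tau^{-j}d_j\,\epsilon^{-1}\log|\lambda_j|=\pi_j+\xi_j+\varphi_j(\,\cdot\,;\xi), \tag{16}$$

where $\varphi_j$ and its first $2\nu$ derivatives are at most $\eta$ in absolute value on $[0,\delta^*]$.

The map $\xi\mapsto(-\mathcal H_j\varphi_j(\,\cdot\,;\xi))_j$ is continuous and sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point. At this point, (16) and the remainder formula for Hermite interpolation give

$$F_j(\delta)=\pi_j(\delta)+(\varphi_j-\mathcal H_j\varphi_j)(\delta)=\pi_j(\delta)\left(1+\frac{\varphi_j^{(N_j)}(\theta)}{N_j!}\right),$$

for each $\delta\in[0,\delta^*]$ and some $\theta\in[0,\delta^*]$ depending on $\delta$. The last factor is positive, since $\eta<1$.

Thus, for $0<\delta\le\delta^*$, we have $|\lambda_{\pm j}|\ge1$ if and only if $\pi_j(\delta)\le0$. By Lemma 5.3, the steady state is stable for $\delta^*\le\delta<1$. The instability set is therefore exactly (8).

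(iii) Scaling the reward does not change $S$, so we may normalize $K_{00}=1$. The normalized positive-definite matrices $K$ form a semialgebraic set of dimension $n(n+3)/2$.

Consider the set of tuples $(K,\delta_1,\ldots,\delta_{2\nu})$ such that each $\delta_i$ lies in $(0,1)$ and each $\chi_{\delta_i}$ has a zero of modulus one. It is semialgebraic by the Tarski–Seidenberg theorem. By Theorem 2.1 and Lemma 5.1, its fiber over each $K$ is finite. Hence this set, and its projection to $\mathbb R^{2\nu}$, have dimension at most $n(n+3)/2$ (Ref. 13, Chapter 2).

The projection contains every realizable endpoint vector with $\alpha_1>0$, and the vectors with $\alpha_1=0$ form a null set. Finally, $n\le2\sqrt\nu-3/2$ implies $n(n+3)/2<2\nu$, so the projection is also a null set. □

By Theorem 2.3, the largest number of changes of stability in dimension $n$ lies between $2\lfloor(n-1)^2/4\rfloor$ and $n(2n+1)$. Its order is therefore $n^2$, against one for symmetric $B$. We have not determined its exact value.
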